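# On dimension-free self-training of summary data with arbitrary estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-training tunes a genetic prediction model by splitting summary statistics into pseudo-training and pseudo-validation parts. Its existing justifications require a linear estimator or a known sampling distribution. We show that neither is needed. For a disease study with $n$ cases, we add $m$ reference genotypes to the case allele counts, train on the total, and validate with the added individuals. With no regression model and an unknown genotype distribution, this estimates the out-of-sample accuracy of every estimator to order $m^{-1/2}+(\ell/n)^{1/2}$, where $\ell$ measures the range of linkage disequilibrium. The rate is minimax optimal, and the number $p$ of variants may be exponentially large. The selected model asymptotically matches an oracle that has the full sample and unlimited validation data, for up to $\exp\{o(\sqrt n)\}$ arbitrary candidates. We also find the limiting distribution of the validation error. In contrast, Gaussian resampling with the true mean and covariance can fail once $p$ is of order $n^2$. The proofs rest on one symmetry: exchanging chromosome segments between two individuals leaves the summary data unchanged. A variant covers quantitative traits when $p=O(n)$.

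**Keywords:** Genetic prediction; Model selection; Recombination; Reference panel; Summary statistics.

## 1 Introduction

Polygenic risk scores are usually fitted to summary statistics from a genome-wide association study (GWAS). Choosing among the fitted scores normally requires a separate cohort with genotypes and phenotypes, which many researchers cannot obtain. Self-training avoids this by perturbing the summary statistics to imitate a sample split (Zhao et al., 2021, 2024; Zhang et al., 2021). It is applied to the Lasso, to Bayesian samplers and to ensembles of both, often with far more variants than individuals. The practical question is whether it can replace a validation cohort for any method one may wish to run.

Su et al. (2025) gave the first high-dimensional analysis. They consider estimators that are linear in the summary statistics, under a random-effects linear model with $p/n\to\gamma$. Their algorithm uses the population linkage disequilibrium (LD) matrix and the population mean of the summary statistics. They attribute its success to the matching of two moments, and leave nonlinear estimators and uncertainty quantification open. Data fission and thinning allow arbitrary estimators but require a specified distributional family (Leiner et al., 2021; Neufeld et al., 2023). Gaussian randomization and Stein-type risk estimates require exact or approximate normality and access to the covariance (Bellec and Zhang, 2021; Liu et al., 2024). Knight and Duan (2023) tune particular penalized estimators from summary data. To our knowledge, no existing result covers arbitrary estimators when the genotypes are discrete, their distribution is unknown and $p\gg n$.

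This paper provides such a result. First, we give an algorithm whose accuracy estimates are valid in finite samples for every estimator. It needs only a number of held-out reference genotypes that is logarithmic in the number of candidates. Second, we show that it has no asymptotic cost relative to training on the full sample with unlimited validation data. Third, we prove that its validation error is asymptotically normal, with the variance of a mean of $m$ fresh individuals. Finally, we prove a matching minimax lower bound, and we show that matching two moments is not enough for nonlinear estimators.

Several ingredients have precedents. Zhang et al. (2021) generate resampling noise from randomly weighted reference genotypes and divide the panel among tasks. That a member of a pool correlates with its allele counts underlies membership attacks (Homer et al., 2008; Dwork et al., 2015). Conditioning on unordered pairs of individuals is familiar in learning theory (Steinke and Zakynthinou, 2020). Our main new step is to do this segment by segment, which removes the dimension from the bound. For Markov models, the exchange of segments is the disagreement argument of van den Berg (1993). Hiding a few artificial observations by shuffling comes from sample amplification (Axelrod et al., 2020, 2022).

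Section 2 presents the model and the algorithm, and Section 3 the main results. Section 4 gives the lower bounds, Section 5 treats quantitative traits, and Section 6 discusses limitations. All proofs are in the supplementary material. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_\Sigma^2=v^{\mathsf T}\Sigma v$ and $[M]=\{1,\dots,M\}$. The constant $C$ may change between occurrences and depends only on the constants $\pi,K,\alpha$ introduced below.

## 2 Self-training of summary data

### 2.1 The model and data

A random member of the population has genotype $x\in\mathbb R^p$ with law $P$ and covariance $\Sigma\succ0$, both unknown. The disease status $y\in\{0,1\}$ has prevalence $\pi\le1/2$. Let $P_1$ be the law of $x$ given $y=1$, so that
$$r(x):=\frac{dP_1}{dP}(x)=\frac{\mathbb P(y=1\mid x)}{\pi}\le\frac1\pi .$$
The study has $n$ cases $x_1,\dots,x_n$, i.i.d. from $P_1$, and releases their allele counts
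$$S=X^{\mathsf T}y=x_1+\dots+x_n .$$
We hold out $3m$ reference genotypes $w_1,\dots,w_m,w_1',\dots,w_{2m}'$, where $m\le n$. They are i.i.d. from $P$, independent of the cases, and have no phenotypes.

All other inputs are collected in $\mathcal D$, which is independent of the cases and the held-out genotypes. It may contain the control allele counts, an LD matrix from the rest of the panel, annotations, studies in other ancestries and random seeds.

Our structural condition says that two genomes can be cut into short segments that are freely exchangeable between them.

**Condition 1 (Recombination with range $\ell\ge1$).** Let $x,x'$ be independent with law $P$. Possibly on a larger probability space, there is a random element $F$ of a standard Borel space with the following properties.

1. The sum $x+x'$ is a function of $F$.
2. Given $F$, the difference $x-x'$ has the law of $\sum_s\varepsilon_sd_s$. Here the finitely many vectors $d_s$ are functions of $F$, and the $\varepsilon_s$ are independent uniform signs.
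3. The matrix $\Gamma=\sum_sd_sd_s^{\mathsf T}$ satisfies $\Gamma\preceq\ell\Sigma$ with probability at least $1-n^{-4}$.

The algorithm uses neither $F$ nor $\ell$. The usual genotype models satisfy the condition.

**Proposition 1.**

(i) *Let $x=\mu+Bz$, where $B$ is any matrix, $\mathbb Ez=0$, $\operatorname{Cov}z=I$, and $z$ consists of independent blocks $z_s$. If $\|z_s\|^2\le\ell_0$ for all $s$, Condition 1 holds with $\ell=4\ell_0$. If $z\in\mathbb R^p$ has independent, uniformly sub-Gaussian entries, it holds with $\ell=O(\log(np))$.*

(ii) *Let $x\in\{0,1,2\}^p$ follow a finite-state hidden Markov model. Suppose that two independent copies of the hidden chain, started from any states at any locus, meet within $\ell_0$ loci with probability at least $1/2$. Then Condition 1 holds with $\ell=O(\ell_0\log(np)/\lambda_{\min}(\Sigma))$.*

Part (i) includes independent LD blocks with arbitrary dependence inside each block. It also includes the design $X=X_0\Sigma^{1/2}$ of Su et al. (2025) with sub-Gaussian entries and any $\Sigma$. Part (ii) concerns haplotype models such as that of Li and Stephens (2003).

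Our sharpest results use two more conditions.

**Condition 2.** Under $P$, $\mathbb E\langle v,x-\mathbb Ex\rangle^4\le K\|v\|_\Sigma^4$ for all $v$.

**Condition 3.** For some $\alpha\in(0,1/2]$, $\mathbb P(y=1\mid x)\ge\alpha\pi$ almost surely.

Condition 3 says that a fraction $\alpha$ of the cases are sporadic, that is, unrelated to genotype. The risk function is otherwise arbitrary.

### 2.2 Model training and performance measures

Put $b=\mathbb E(x\mid y=1)-\mathbb Ex$. The out-of-sample correlation between the score $\langle\beta,x\rangle$ and the phenotype is
$$R(\beta)=\sqrt{\frac{\pi}{1-\pi}}\;\frac{\langle b,\beta\rangle}{\|\beta\|_\Sigma},$$
and $R^2(\beta)$ is the usual prediction accuracy. Ratios with a zero denominator are set to zero.

An *estimator* is any measurable map $f$ that takes a vector of case counts and $\mathcal D$ to $\mathbb R^p$. The candidates $f_1,\dots,f_M$ represent different methods, hyperparameters or ensemble weights. We assume no continuity or stability.

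For $m$ numbers and an integer $t\le m$, let $\mathrm{MoM}_t$ be the median of the means of $t$ consecutive groups of size $\lfloor m/t\rfloor$ (see Lugosi and Mendelson, 2019).

> **Algorithm 1: Self-training by pooling**
>
> **Require:** $S$, the held-out genotypes, $\mathcal D$, the estimators $f_1,\dots,f_M$ and an integer $t$.
>
> 1. Set $s^{\rm(tr)}=S+w_1+\dots+w_m$ and $N=n+m$.
> 2. Fit $\hat\beta_j=f_j(s^{\rm(tr)},\mathcal D)$ for $j\in[M]$.
> 3. Set $s_k^{\rm(v)}=(s^{\rm(tr)}-Nw_k)/n$ for $k\in[m]$.
> 4. Compute
> $$\hat R_j=\sqrt{\frac{\pi}{1-\pi}}\;\frac{\mathrm{MoM}_t\{\langle s_k^{\rm(v)},\hat\beta_j\rangle\}_{k\in[m]}}{\big[\mathrm{MoM}_t\{\langle w'_{2k}-w'_{2k-1},\hat\beta_j\rangle^2/2\}_{k\in[m]}\big]^{1/2}}.$$
>
> **Return:** $\hat\jmath=\arg\max_j\hat R_j^2$ and $\hat\beta_{\hat\jmath}$.

Each candidate is fitted once, and the selection does not require $\pi$. The pseudo-validation vectors average to
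$$s^{\rm(v)}=\frac Sn-\frac1m\sum_{k=1}^mw_k .$$

### 2.3 Intuition of Algorithm 1

Overfitting inflates the mean score of the cases, by an amount that can be of order $\sqrt{p/n}$. The reference individuals have been placed in the training pool, so their scores are inflated too. We need the two inflations to cancel in $\langle s^{\rm(v)},\hat\beta\rangle$, even when they are very large.

Take $\Sigma=I$ and pair each reference individual with a case. Reveal the two versions of every segment in each pair, but not who carries which. Together with the unpaired cases, this determines $s^{\rm(tr)}$ and hence every fitted model.

If the disease were unrelated to genotype, the difference within a pair would still have conditional mean zero. The disease tilts its conditional law by a bounded amount of information. This moves its mean by $O(\sqrt\ell)$ in every unit direction, and so by $O(\sqrt\ell)$ *in Euclidean norm*, although the difference itself has norm of order $\sqrt p$. These conditional means are independent across pairs and have expectation $b$. Their average therefore converges to $b$ at a rate that does not involve $p$.

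## 3 Finite-sample results of self-training

### 3.1 Validation of arbitrary estimators

The first lemma formalizes this argument. Here we need only $G=1$ and $a_1=1$; the general case is used in Section 5.

**Lemma 1.** *Assume Condition 1. For $g\in[G]$, let $\mathcal A_g$ and $\mathcal B_g$ be i.i.d. samples of sizes $n_1$ and $n_2$ from laws $Q_g$ and $P$, where $dQ_g/dP\le e^L\le n$ and $L\ge1$. Suppose that all samples are independent and $G(n_1+n_2)\le2n$. Let $G^{-1}\sum_ga_g^2\le1$ and $|a_g|\le A$, and set*
$$k=G\min(n_1,n_2),\qquad \Xi=\frac1G\sum_ga_g\{\operatorname{mean}(\mathcal A_g)-\operatorname{mean}(\mathcal B_g)\}.$$
*There is an event $\mathcal E$ of probability at least $1-1/n$ with the following property. If $\hat\beta$ is any function of the $G$ sums over $\mathcal A_g\cup\mathcal B_g$ and of independent data, and $2\le t\le k/A^2$, then*
$$\mathbb P\Big(\mathcal E,\ |\langle\Xi-\mathbb E\Xi,\hat\beta\rangle|>C\sqrt{\ell Lt/k}\,\|\hat\beta\|_\Sigma\Big)\le e^{-t}.$$
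*The constant $C$ is absolute.*

The second lemma shows that a model trained on a sum cannot distort the spread of scores among the individuals in that sum.

**Lemma 2.** *Assume Conditions 1 and 2. Let $v_1,\dots,v_\nu$ be i.i.d. from $P$, with sample mean $\bar v$ and $\nu\le2n$. Let $t\ge2$ and $\kappa=\ell(t+\log p)/\nu\le1$. There is an event $\mathcal E'$ of probability at least $1-2/n$ with the following property. Let $\hat\beta\neq0$ be any function of $\bar v$ and of independent data, and put*
$$\zeta_i=\frac{\langle\hat\beta,v_i-\bar v\rangle}{\|\hat\beta\|_\Sigma},\qquad \hat\sigma^2=\frac1{\nu-1}\sum_i\zeta_i^2 .$$
*Then $\mathbb P(\mathcal E',\,|\hat\sigma^2-1|>C\sqrt\kappa)\le e^{-t}$. Moreover, for every $\tau>0$,*
$$\mathbb E\Big[1_{\mathcal E'}\,\frac1\nu\sum_i(\zeta_i^2-\tau)_+\Big]\le\frac{8K}\tau+C\sqrt\kappa. \tag{1}$$

We can now state the main result.

**Theorem 1.** *Let $f_1,\dots,f_M$ be arbitrary estimators.*

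(i) *Under Condition 1 alone, for any $p$ and $2\le t\le m$, with probability at least $1-Me^{-t}-C/n$,*
$$\max_{j\in[M]}\frac{|\langle s^{\rm(v)}-b,\hat\beta_j\rangle|}{\|\hat\beta_j\|_\Sigma}\le C\sqrt{\frac{\ell t}{m}}.$$

(ii) *Assume Conditions 1–3, $2\le t\le m/C$ and $\ell(t+\log p)\le n/C$. With probability at least $1-CMe^{-t}-C/n$,*
$$\max_{j\in[M]}|\hat R_j-R(\hat\beta_j)|\le C\Big(\sqrt{\frac tm}+\sqrt{\frac{\ell t}{n}}\Big). \tag{2}$$

The first term in (2) is the error of a real validation cohort of size $m$. When $m\le n/\ell$, an unphenotyped reference individual is therefore worth a phenotyped validation individual, up to a constant. The held-out panel may be much smaller than a single LD block, so $\Sigma$ need not be estimable from it.

*Proof sketch.* Part (i) is Lemma 1. For part (ii), note that the sporadic cases have the same law as the reference individuals. Together they form an unobserved panel of size about $\alpha n+m$. Lemma 1 applied to this larger panel gives the second term of (2). The estimator cannot tell which of its members are the reference individuals, who therefore form a simple random sample from it. Lemma 2 bounds the sampling variance and gives the first term.

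### 3.2 Comparison with individual data-based training

We must also check that pooling does not harm the fitted models. Consider an oracle that receives the counts $S^\circ$ of $N=n+m$ real cases and has unlimited validation data. Its expected accuracy is
$$R^2_{\rm oracle}=\mathbb E\max_{j\in[M]}R^2\big(f_j(S^\circ,\mathcal D)\big).$$

**Theorem 2.** *Under the conditions of Theorem 1(ii) with $t=\lceil\log(Mn)\rceil$,*
$$\mathbb E R^2(\hat\beta_{\hat\jmath})\ge R^2_{\rm oracle}-C\Big(\sqrt{\frac tm}+\sqrt{\frac{\ell t}n}+\frac m{\sqrt n}\Big).$$
*In particular, suppose that $\log M=o(\sqrt n)$ and $\ell\log(Mnp)=o(n)$. With $m=\lceil(nt)^{1/3}\rceil$, we have $\mathbb ER^2(\hat\beta_{\hat\jmath})\ge R^2_{\rm oracle}-o(1)$.*

This is the no-cost property for every estimator. The benchmark is stronger than a sample split, because the oracle gives up no training data and selects without error.

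Ensembles and multi-ancestry methods need no separate argument. A polynomial grid over $q$ weights and hyperparameters has $\log M=O(q\log n)$, so $q$ may grow with $n$. Data from other populations belong to $\mathcal D$ and may be related to the target population in any way.

### 3.3 Uncertainty of self-training

**Theorem 3.** *Assume Conditions 1–3, $m\to\infty$ and $\ell(m+\log p)=o(n)$. For any sequence of estimators with $\hat\beta=f(s^{\rm(tr)},\mathcal D)\ne0$ almost surely,*
$$\frac{\sqrt m\,\langle s^{\rm(v)}-b,\hat\beta\rangle}{\|\hat\beta\|_\Sigma}\overset d\to N(0,1).$$

The variance is that of the mean score of $m$ fresh members of the population. Dependence between $s^{\rm(tr)}$ and $s^{\rm(v)}$ thus contributes neither bias nor variance at first order. If $\|\hat\beta\|_\Sigma$ is estimated from $m'\gg m$ other reference individuals, the theorem gives confidence intervals for $R(\hat\beta)$.

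## 4 Limits of self-training

Both terms in (2) are necessary, already for one estimator.

**Theorem 4.** *Let $\pi=1/4$, $\alpha=1/2$ and $K=4$. There is a constant $C$ such that the following holds when $n\ge C$, $m\le n$, $C\log n\le\ell\le n/(C\log n)$ and $p\ge\ell$. There is an estimator $f$, not using $\mathcal D$, such that every statistic $\tilde R$ of $S$ and the held-out genotypes satisfies*
$$\mathbb P\Big\{|\tilde R-R(f(s^{\rm(tr)}))|\ge\frac1C\Big(\frac1{\sqrt m}+\sqrt{\frac\ell n}\Big)\Big\}\ge\frac14$$
*under some law of $(x,y)$ obeying Conditions 1–3.*

The second term persists even when $P$ is known. It arises from a hidden stratum that changes the variance of about $\ell$ variants at once. Some restriction on long-range dependence is therefore unavoidable.

We next consider Gaussian resampling with the true moments. For a training fraction $\lambda\in(0,1)$ and $h\sim N(0,I_p)$, it sets
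$$\tilde s^{\rm(tr)}=\lambda S+\sqrt{\lambda(1-\lambda)}\,\operatorname{Cov}(S)^{1/2}h,\qquad \tilde s^{\rm(v)}=\frac{S-\tilde s^{\rm(tr)}}{(1-\lambda)n}.$$

**Proposition 2.** *Let $y$ be independent of $x$, so that $b=0$. Let the entries of $x$ be i.i.d. from a fixed bounded law with mean zero, variance one and third moment $\mu_3\neq0$. For the estimator $\hat\beta_i=(\tilde s_i^{\rm(tr)})^2/n-\lambda$, as $n,p\to\infty$,*
$$\frac{\langle\tilde s^{\rm(v)},\hat\beta\rangle}{\|\hat\beta\|}=\{1+o_p(1)\}\frac{\lambda\mu_3\sqrt{p/2}}{n}+O_p(n^{-1/2}).$$

Gaussian resampling thus reports nonzero accuracy for a useless score when $p\asymp n^2$, and diverges when $p\gg n^2$. In the same example $\ell=O(1)$, so by Theorem 1(i) pooling has error $O_p(m^{-1/2})$ for every $p$.

## 5 Quantitative traits

Now let $(x_i,y_i)$, $i\in[n]$, be i.i.d. with $x_i\sim P$ and $y_i$ real. Put $b=\mathbb E(xy)$ and $R(\beta)=\langle b,\beta\rangle/\|\beta\|_\Sigma$. Exchanging segments preserves $X^{\mathsf T}y$ only between individuals with equal phenotypes. We handle this by adding a vanishing amount of noise.

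**Condition 4.** We have $\mathbb Ex=0$, $\|\Sigma\|\le K$, $p\le Kn$, $\mathbb Ey=0$, $\mathbb Ey^2=1$ and $\mathbb Ee^{y^2/K}\le2$. The marginal law of $y$ is known.

The dependence of $y$ on $x$ remains arbitrary. Let $G=\lfloor n^{1/4}\rfloor$, and let $a_g$ be the average of the quantile function of $y$ over $((g-1)/G,g/G]$. Take $m=G\lfloor n^{29/30}/G\rfloor$ reference individuals. Give them artificial phenotypes $\xi_k$, using each $a_g$ equally often. With $h\sim N(0,I_p)$, set
$$s^{\rm(tr)}=X^{\mathsf T}y+\sum_{k=1}^m\xi_kw_k+n^{29/60}h,\qquad s^{\rm(v)}=\frac{X^{\mathsf T}y}n-\frac1m\sum_{k=1}^m\xi_kw_k .$$

**Theorem 5.** *Assume Conditions 1, 2 and 4, with $\ell=n^{o(1)}$ and $\log M\le n^{9/10}$. For arbitrary estimators $\hat\beta_j=f_j(s^{\rm(tr)},\mathcal D)$,*
$$\max_{j\in[M]}\Big|\frac{\langle s^{\rm(v)},\hat\beta_j\rangle}{\|\hat\beta_j\|_\Sigma}-R(\hat\beta_j)\Big|\overset p\to0\qquad\text{and}\qquad\frac{\|s^{\rm(tr)}-X^{\mathsf T}y\|}{n}\overset p\to0 .$$
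*The first limit also holds when $\|\hat\beta_j\|_\Sigma$ is estimated as in Algorithm 1 with $t=\lceil n^{19/20}\rceil$.*

The exponents are not optimized. When the panel size is proportional to $n$, as in Su et al. (2025), only a vanishing fraction of it is held out. By the second limit, estimators that are uniformly Lipschitz in $X^{\mathsf T}y/n$ asymptotically return their full-sample fits. Examples are reference panel ridge regression and the elastic net with fixed penalties.

## 6 Discussion

Summary data and a small unphenotyped panel can replace a validation cohort for arbitrary estimators. The difficulty of doing so is governed by the range of dependence along the genome. The number of variants enters only through its logarithm.

Several limitations remain. The held-out genotypes must come from the study population and must be excluded from the LD matrix used in fitting. We treat unadjusted counts, so covariate-adjusted and mixed-model statistics need further work. Genome-wide stratification can make $\ell$ as large as $p$. For quantitative traits, we prove only consistency, and only when $p=O(n)$. We do not claim that the rate in Theorem 2 is optimal, and we have not studied the constants numerically.

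# Supplementary material

## S.1 Preliminary results

We use the following standard facts. Their constants are absolute, and $q\ge2$.

**(F1)** (Vershynin, 2018, Chapter 2.) For independent centered real variables $Y_i$, the norm $\|\sum_iY_i\|_{L^q}$ is bounded by each of
$$C\Big(q\sum_i\|Y_i\|_{\psi_2}^2\Big)^{1/2}\qquad\text{and}\qquad C\Big(q\sum_i\|Y_i\|_{\psi_1}^2\Big)^{1/2}+Cq\max_i\|Y_i\|_{\psi_1}.$$
Here $\psi_2$ and $\psi_1$ denote the sub-Gaussian and sub-exponential norms.

**(F2)** (Symmetrization and the Khintchine–Kahane inequality; Ledoux and Talagrand, 1991.) For independent vectors $V_i$ in a Euclidean space of any dimension,
$$\Big\|\,\big\|\textstyle\sum_i(V_i-\mathbb EV_i)\big\|\,\Big\|_{L^q}\le C\sqrt q\,\Big\|\big(\textstyle\sum_i\|V_i\|^2\big)^{1/2}\Big\|_{L^q}.$$

**(F3)** (Integrated matrix Bernstein inequality; Tropp, 2012.) Let $Y_i$ be independent centered symmetric $p\times p$ matrices with $\|Y_i\|\le\ell$ and $\|\sum_i\mathbb EY_i^2\|\le v$. The $L^q$ norm of $\|\sum_iY_i\|$ is at most $C\sqrt{v(q+\log p)}+C\ell(q+\log p)$.

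**(F4)** (Symmetrization and contraction; Ledoux and Talagrand, 1991.) Let $\Gamma_1,\dots,\Gamma_k$ be i.i.d. symmetric matrices, and let $\phi$ be 2-Lipschitz with $\phi(0)=0$. With independent uniform signs $\varepsilon_i$,
$$\mathbb E\sup_{\|u\|=1}\frac1k\sum_i\phi(u^{\mathsf T}\Gamma_iu)\le\sup_{\|u\|=1}\mathbb E\phi(u^{\mathsf T}\Gamma_1u)+C\,\mathbb E\Big\|\frac1k\sum_i\varepsilon_i\Gamma_i\Big\|.$$

**(F5)** Sample $m$ values without replacement from $\zeta_1,\dots,\zeta_\nu$.

- (a) For increasing events that depend on disjoint sets of draws, the probability of their intersection is at most the product of their probabilities (Joag-Dev and Proschan, 1983).
- (b) A convex function of the sample sum has no larger expectation than under sampling with replacement (Hoeffding, 1963).
- (c) Suppose that $\sum_i\zeta_i=0$, $\nu^{-1}\sum_i\zeta_i^2\to1$, $m\to\infty$ and $m/\nu\to0$. If $\nu^{-1}\sum_i\zeta_i^21\{\zeta_i^2>\epsilon m\}\to0$ for every $\epsilon>0$, then the sample sum divided by $\sqrt m$ converges in law to $N(0,1)$ (Hájek, 1960).

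**Lemma S.1.** *Draw $m$ values, independently or without replacement, from a population with variance at most $\sigma^2$. With probability at least $1-2e^{-t}$, their $\mathrm{MoM}_t$ is within $9\sigma\sqrt{t/m}$ of the population mean.*

*Proof.* Each group has at least $m/(2t)$ members. By Chebyshev's inequality, a group mean exceeds the population mean by more than $9\sigma\sqrt{t/m}$ with probability at most $1/36$. By independence or (F5a), at least $t/2$ groups do so with probability at most $2^t36^{-t/2}\le e^{-t}$. The lower tail follows by changing signs. ∎

## S.2 Proof of Proposition 1

(i) Let $F$ record the unordered pair $\{z_s,z_s'\}$ for every block. Given $F$, the orders of these pairs are independent and uniform. This gives the first two properties, with
$$\Gamma=B\operatorname{diag}_s\{(z_s-z_s')(z_s-z_s')^{\mathsf T}\}B^{\mathsf T}\preceq\max_s\|z_s-z_s'\|^2\,\Sigma .$$
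Boundedness, or a union bound over sub-Gaussian tails, gives the third.

(ii) Cut both genomes after each locus at which their hidden states agree. Exchange one segment between the two individuals, including both its hidden and its observed values. The cut points do not change. The joint probability does not change either, because the two transitions across any cut start from the same state.

Let $F$ record the cut points and the unordered pair on each segment. Given $F$, the orders are independent and uniform. The vectors $d_s$ have disjoint supports and entries bounded by 2, so $\|\Gamma\|$ is at most four times the length of the longest segment. By the Markov property and a union bound, that length exceeds $j\ell_0+1$ with probability at most $p2^{-j}$. Take $j=\lceil\log_2(pn^4)\rceil$. ∎

## S.3 Proofs of Lemmas 1 and 2

In this section and the next, replace $x$ by $\Sigma^{-1/2}x$ and $\hat\beta$ by $\Sigma^{1/2}\hat\beta$, so that $\Sigma=I$. Write $u=\hat\beta/\|\hat\beta\|$, and let $u$ be a fixed unit vector if $\hat\beta=0$.

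Suppose that a pair $(x,x')$ has a density with respect to $P\otimes P$. We attach a label $F$ to it, drawn with fresh randomness from the conditional law of $F$ given $(x,x')$ in Condition 1. The law of $(x,x',F)$ then has the same density with respect to the law in Condition 1. In particular, $x+x'$ is still a function of $F$. We write $\mathbb E_0$ for expectation under the law in Condition 1.

Call the pair *good* if $\|\Gamma\|\le\ell$, and put
$$\tilde\Delta=(x-x')1\{\text{good}\},\qquad\tilde\Gamma=\Gamma1\{\text{good}\}.$$

### Proof of Lemma 1

**Part I: One matching.** Within each group, fix a matching of $\min(n_1,n_2)$ members of $\mathcal A_g$ to members of $\mathcal B_g$. This gives $k$ independent labelled pairs. Write $a_i$ for the weight of pair $i$, so that $\sum_ia_i^2\le k$. We claim that
$$\Big\|\Big\langle u,\frac1k\sum_ia_i(\tilde\Delta_i-\mathbb E\tilde\Delta_i)\Big\rangle\Big\|_{L^t}\le C\sqrt{\ell Lt/k}. \tag{S.1}$$

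Let $\rho_i\le e^L$ be the density of pair $i$. Set $\bar\rho_i=\mathbb E_0(\rho_i\mid F_i)$ and $Z_i=L-\log\bar\rho_i\ge0$. For $z>0$,
$$\mathbb P(Z_i>L+z)=\mathbb E_0\big[\bar\rho_i1\{\bar\rho_i<e^{-z}\}\big]\le e^{-z}.$$
Put $H=\sum_ia_i^2(1+Z_i)$. By (F1) and $tA^2\le k$,
$$\|H\|_{L^t}\le C\big(kL+A\sqrt{tk}+tA^2\big)\le CkL. \tag{S.2}$$

Given $F_i$, pair $i$ has density $\rho_i/\bar\rho_i\le e^{Z_i}$ with respect to its conditional law in Condition 1. Hoeffding's inequality for sums of signs therefore gives, for every unit vector $v$,
$$\mathbb P\big(|\langle v,\tilde\Delta_i\rangle|>z\mid F_i\big)\le\min\big\{1,\,2e^{Z_i-z^2/(2\ell)}\big\}\le2e\cdot\exp\Big\{-\frac{z^2}{2\ell(1+Z_i)}\Big\}.$$
The last step raises the minimum to the power $1/(1+Z_i)$. Hence $\langle v,\tilde\Delta_i\rangle$ has conditional $\psi_2$ norm at most $C\sqrt{\ell(1+Z_i)}$.

Let $V_i=\mathbb E(\tilde\Delta_i\mid F_i)$. The last bound holds for every $v$, so
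$$\|V_i\|=\sup_{\|v\|=1}\mathbb E\big(\langle v,\tilde\Delta_i\rangle\mid F_i\big)\le C\sqrt{\ell(1+Z_i)}. \tag{S.3}$$

Condition on the $k$ labels, the unmatched individuals and the independent data. These determine the pooled sums, and so they determine $u$. The vectors $\tilde\Delta_i-V_i$ are conditionally independent and centered. By (F1), the conditional $L^t$ norm of $\langle u,\sum_ia_i(\tilde\Delta_i-V_i)\rangle$ is at most $C\sqrt{t\ell H}$.

For the remaining term, $\mathbb EV_i=\mathbb E\tilde\Delta_i$ and
$$\Big|\Big\langle u,\sum_ia_i(V_i-\mathbb EV_i)\Big\rangle\Big|\le\Big\|\sum_ia_i(V_i-\mathbb EV_i)\Big\|.$$
The $V_i$ are independent. By (F2) and (S.3), the right side has $L^t$ norm at most $C\sqrt{t\ell}\,\|\sqrt H\|_{L^t}$. Adding the two terms and using (S.2) proves (S.1).

**Part II: Averaging over matchings.** Label every pair in $\mathcal A_g\times\mathcal B_g$, for every $g$, and let $\mathcal E$ be the event that all are good. There are at most $n^2$ pairs, each bad with probability at most $e^Ln^{-4}\le n^{-3}$. Thus $\mathbb P(\mathcal E)\ge1-1/n$.

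Let $\tilde\Xi$ be the average of $k^{-1}\sum_ia_i\tilde\Delta_i$ over all the matchings in Part I. Each pair occurs equally often, so $\tilde\Xi=\Xi$ on $\mathcal E$. By Minkowski's inequality, $\langle u,\tilde\Xi-\mathbb E\tilde\Xi\rangle$ obeys the bound in (S.1).

For one pair and a unit vector $v$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[|\langle v,x-x'\rangle|1\{\text{bad}\}\big]\le e^L\sqrt{2n^{-4}}\le\sqrt2/n .$$
Hence $\|\mathbb E\tilde\Xi-\mathbb E\Xi\|\le\sqrt2/n$, which can be absorbed because $k\le n$. The lemma follows from $\mathbb P(|Y|>e\|Y\|_{L^t})\le e^{-t}$. ∎

### Proof of Lemma 2

Label all pairs $(v_i,v_j)$ with $i<j$, and let $\mathcal E'$ be the event that all are good. Then $\mathbb P(\mathcal E')\ge1-2n^{-2}$. Condition 2 gives $\mathbb E_0\langle v,x-x'\rangle^4\le8K$ for unit vectors $v$. Since $\mathbb E_0\Gamma=2I$, it follows that
$$0\preceq2I-\mathbb E_0\tilde\Gamma\preceq\sqrt{8K}\,n^{-2}I,\qquad\mathbb E_0\tilde\Gamma^2\preceq2\ell I. \tag{S.4}$$

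**Part I: The variance.** Fix a matching of $k=\lfloor\nu/2\rfloor$ disjoint pairs, and put $Y=\|k^{-1}\sum_i(\tilde\Gamma_i-\mathbb E\tilde\Gamma_i)\|$. By (F3) and (S.4), $\|Y\|_{L^t}\le C\sqrt\kappa$.

Condition on the $k$ labels, any unmatched individual and the independent data. This fixes $u$. Let $\sigma_i^2=u^{\mathsf T}\tilde\Gamma_iu\le\ell$. The variables $\langle u,\tilde\Delta_i\rangle^2-\sigma_i^2$ are conditionally independent and centered, with $\psi_1$ norms at most $C\sigma_i^2$. Also $\sum_i\sigma_i^4\le\ell k(2+Y)$. By (F1), their average has conditional $L^t$ norm at most
$$C\sqrt{t\ell(2+Y)/k}+Ct\ell/k .$$
Together with (S.4) and the bound on $Y$, this gives
$$\Big\|\frac1k\sum_i\langle u,\tilde\Delta_i\rangle^2-2\Big\|_{L^t}\le C\sqrt\kappa .$$
On $\mathcal E'$, the average of $k^{-1}\sum_i\langle u,\tilde\Delta_i\rangle^2$ over all matchings equals $2\hat\sigma^2$. Minkowski's and Markov's inequalities prove the first claim.

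**Part II: The tails.** The function $\psi(z)=(z^2-\tau)_+$ is even, convex and zero at the origin. Moreover, $\zeta_i$ is the average of $\langle u,v_i-v_j\rangle$ over $j$. So $\nu^{-1}\sum_i\psi(\zeta_i)$ is at most the average of $\psi(\langle u,v_i-v_j\rangle)$ over $i<j$. It therefore suffices to bound $\mathbb E[k^{-1}\sum_i\psi(\langle u,\tilde\Delta_i\rangle)]$ for each matching.

We have $\psi(z)\le\min\{z^2,z^4/(4\tau)\}$, and a sum of signs with variance $\sigma_i^2$ has fourth moment at most $3\sigma_i^4$. The conditional expectation of $\psi(\langle u,\tilde\Delta_i\rangle)$ is thus at most $\phi(\sigma_i^2)$, where $\phi(z)=\min(|z|,z^2/\tau)$ is 2-Lipschitz.

Now apply (F4) to the $\tilde\Gamma_i$. Its first term is at most $8K/\tau$, because $\mathbb E_0(v^{\mathsf T}\Gamma v)^2\le\mathbb E_0\langle v,x-x'\rangle^4$. Its second term is at most $C\sqrt\kappa$ by (F3). This proves (1). ∎

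## S.4 Proofs of Theorems 1–3

We may assume that $n$ exceeds a constant, by enlarging $C$.

### Proof of Theorem 1

Part (i) is Lemma 1 with $G=1$, the cases as $\mathcal A_1$, the $w_k$ as $\mathcal B_1$ and $L=\log(e/\pi)$. Take a union bound over $j$, noting that $\mathcal E$ does not depend on $j$. We now prove part (ii).

**Part I: The unobserved panel.** By Condition 3, $P_1=\alpha P+(1-\alpha)P_2$ for a law $P_2$ with $dP_2/dP\le2/\pi$. The means of $P_2$ and $P$ differ by $b/(1-\alpha)$. We can therefore generate $(S,w_1,\dots,w_m)$ as follows.

1. Draw $n_0\sim\operatorname{Bin}(n,\alpha)$ and set $\nu=n_0+m$.
2. Draw $n-n_0$ cases from $P_2$, with sample mean $\bar x$. Independently draw $v_1,\dots,v_\nu$ from $P$.
3. Independently sample indices $I_1,\dots,I_m$ without replacement from $[\nu]$, and set $w_k=v_{I_k}$. The other $v_i$ are the remaining cases.

The total $s^{\rm(tr)}=(n-n_0)\bar x+\nu\bar v$ does not depend on step 3. Fix an estimator, and put $\zeta_i=\langle u,v_i-\bar v\rangle$. Since $s^{\rm(tr)}-N\bar v=(n-n_0)(\bar x-\bar v)$, we have the exact decomposition
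$$\langle u,s_k^{\rm(v)}\rangle=\langle u,b\rangle+\Omega-\frac Nn\zeta_{I_k}, \tag{S.5}$$
where
$$\Omega=\frac{n-n_0}n\Big\langle u,\bar x-\bar v-\frac b{1-\alpha}\Big\rangle+\frac{\alpha-n_0/n}{1-\alpha}\langle u,b\rangle .$$

By Hoeffding's inequality, $|n_0/n-\alpha|\le\min(\alpha/2,\sqrt{t/n})$ except with probability $2e^{-t}+C/n$. Condition on such an $n_0$. Both $\nu$ and $n-n_0$ are then at least $\alpha n/2$. Apply Lemma 1 to the two samples in step 2, and use $|\langle u,b\rangle|\le\pi^{-1/2}$. Apply Lemma 2 to the $v_i$, treating the $P_2$ sample as independent data. A union bound gives
$$|\Omega|\le C\sqrt{\ell t/n},\qquad|\hat\sigma^2-1|\le C\sqrt{\ell(t+\log p)/n} \tag{S.6}$$
for all $M$ estimators, except with probability $CMe^{-t}+C/n$.

**Part II: The sampling error.** Condition on steps 1 and 2 and on $\mathcal D$, and suppose that (S.6) holds. The $\zeta_i$ are now fixed, with mean zero and variance at most $C$. By (S.5) and Lemma S.1,
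$$\big|\mathrm{MoM}_t\{\langle u,s_k^{\rm(v)}\rangle\}-\langle u,b\rangle\big|\le C\sqrt{t/m}+C\sqrt{\ell t/n}$$
except with probability $2e^{-t}$.

The $w_k'$ are independent of $u$. Given $u$, the variables $\langle u,w_{2k}'-w_{2k-1}'\rangle^2/2$ are i.i.d. with mean one and variance at most $2K$. Their $\mathrm{MoM}_t$ is within $9\sqrt{2Kt/m}\le1/2$ of one, except with probability $2e^{-t}$.

Take the ratio, using $|R|\le1$ and $\pi/(1-\pi)\le1$. A union bound over $j$ gives (2). ∎

### Proof of Theorem 2

On the event (2), write $\epsilon$ for its right side. Then $|R(\hat\beta_{\hat\jmath})|\ge\max_j|R(\hat\beta_j)|-2\epsilon$. The event fails with probability at most $C/n$, so
$$\mathbb ER^2(\hat\beta_{\hat\jmath})\ge\mathbb E\max_jR^2\big(f_j(s^{\rm(tr)},\mathcal D)\big)-4\epsilon-C/n. \tag{S.7}$$

Randomly permute the $n$ cases and the $m$ reference individuals. The resulting sequence $(z_1,\dots,z_N)$ has density
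$$\Lambda=\binom Nm^{-1}\sum_{J\subset[N],\,|J|=m}\ \prod_{i\in J}\frac1{r(z_i)}$$
with respect to $P_1^{\otimes N}$. Under $P_1$, the variable $1/r$ has mean one and second moment at most $1/\alpha$. Let $J,J'$ be independent uniform subsets of size $m$. By (F5b),
$$\int\Lambda^2\,dP_1^{\otimes N}\le\mathbb E\,\alpha^{-|J\cap J'|}\le\Big(1+\frac m{\alpha N}\Big)^m\le e^{m^2/(\alpha N)}.$$
Taking sums cannot increase total variation. The distance between the laws of $s^{\rm(tr)}$ and $S^\circ$ is therefore at most
$$\min\Big\{1,\tfrac12\big(e^{m^2/(\alpha N)}-1\big)^{1/2}\Big\}\le Cm/\sqrt n .$$
Both are independent of $\mathcal D$, and $0\le R^2\le1$. Replacing $s^{\rm(tr)}$ by $S^\circ$ in (S.7) proves the bound.

For the stated choice of $m$, both $\sqrt{t/m}$ and $m/\sqrt n$ are $O((t^2/n)^{1/6})=o(1)$. The conditions of Theorem 1(ii) then hold for large $n$. ∎

### Proof of Theorem 3

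Averaging (S.5) over $k$ gives
$$\sqrt m\,\langle u,s^{\rm(v)}-b\rangle=\sqrt m\,\Omega-\frac Nn\cdot\frac1{\sqrt m}\sum_k\zeta_{I_k}.$$
Use (S.6) with $M=1$ and an arbitrarily large fixed $t$. This shows that $\sqrt m\,\Omega=O_p(\sqrt{m\ell/n})=o_p(1)$ and $\hat\sigma^2\overset p\to1$. Also $N/n\to1$ and $m/\nu\overset p\to0$.

For $\epsilon>0$ we have $\zeta^21\{\zeta^2>\epsilon m\}\le2(\zeta^2-\epsilon m/2)_+$. Hence (1), applied given $n_0$ with $t=2$ and $\tau=\epsilon m/2$, shows that the last condition in (F5c) holds in probability.

Every subsequence thus has a further subsequence along which all conditions of (F5c) hold almost surely. Apply (F5c) given steps 1 and 2 and $\mathcal D$. Bounded convergence and Slutsky's theorem complete the proof. ∎

## S.5 Proofs of Theorem 4 and Proposition 2

### Proof of Theorem 4

We prove the two lower bounds separately and use whichever is larger. Unused coordinates are filled with independent uniform signs unrelated to $y$, and $f$ is zero on them. This preserves Conditions 1–3.

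**Part I: The term $m^{-1/2}$.** Use one coordinate, with $f\equiv1$ and $P_1=\operatorname{Bernoulli}(1/2)$. Let $P$ be Bernoulli with parameter either $1/2$ or $1/2-1/(10\sqrt m)$. Setting $\mathbb P(y=1\mid x)=r(x)/4$ gives two laws that satisfy Conditions 1–3.

Their values of $R$ differ by at least $m^{-1/2}/C$. The law of $S$ is the same under both. The Kullback–Leibler divergence of the second panel from the first is at most $3m\cdot4/(100m)=0.12$. By Pinsker's inequality, the total variation distance is at most $1/4$. Under one of the two laws, any statistic therefore errs by at least half the separation with probability at least $3/8$.

**Part II: The term $(\ell/n)^{1/2}$.** Let $d=\lfloor\ell/C_1\rfloor$ for a large absolute constant $C_1$. By taking $C$ large, we may assume $\log n\le d\le n/(128\log n)$. Set
$$P=\tfrac12N(0,I_d)+\tfrac12N(0,2I_d).$$
Condition 2 holds with $K=10/3$. Condition 1 holds with $F=\{x,x'\}$, because $\|x-x'\|^2$ is stochastically dominated by $4\chi_d^2$ and $d\ge\log n$.

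Take $f(s)=s$ and $P_1=(P+Q)/2$, with one of two choices of $Q$.

- *Null:* $Q=N(0,2I_d)$. Then $b=0$, so $R=0$.
- *Alternative:* draw $\theta\sim N(0,2I_d/n)$, conditioned on $\|\theta\|^2\le4d/n$. Let $Q$ be $N(\theta,I_d)$ conditioned on $\langle\theta,x\rangle\le1$.

The conditioning on $\theta$ removes probability $o(1)$. Since $\|\theta\|^2\le1/(32\log n)$, the conditioning on $x$ removes probability at most $\exp\{-1/(8\|\theta\|^2)\}\le n^{-4}$. Under the alternative, $Q$ therefore has density at most 3 with respect to $N(0,I_d)$, and $\|b-\theta/2\|=O(n^{-2})$. In both cases $1/2\le r\le4$, so $\mathbb P(y=1\mid x)=r(x)/4$ defines a law satisfying Condition 3.

Dropping both conditionings changes the joint law of $\theta$ and the data by $o(1)$ in total variation, and we drop them in the remaining calculations. Let $k\sim\operatorname{Bin}(n,1/2)$ be the number of cases drawn from $Q$. Given $k$, their sum has law $N(0,2kI_d)$ under the null. Under the alternative, after averaging over $\theta$, it has law $N(0,(k+2k^2/n)I_d)$.

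The ratio of these variances is $1+O_p(n^{-1/2})$, so the total variation distance is $O_p(\sqrt{d/n})=o_p(1)$. The other cases and the panel have identical laws under the two hypotheses. The two laws of the observed data are thus at distance $o(1)$.

Under the alternative,
$$\langle\theta,s^{\rm(tr)}\rangle=k\|\theta\|^2+O_p(\sqrt n\,\|\theta\|)=d\{1+o_p(1)\},$$
and $\|s^{\rm(tr)}\|^2\le Cnd$ with probability tending to one. Hence $R(f(s^{\rm(tr)}))\ge\sqrt{d/n}/C$ with probability tending to one, whereas $R=0$ under the null. Any statistic must err by half this amount with probability at least $1/2-o(1)$, under the null or under some value of $\theta$. ∎

### Proof of Proposition 2

Put $z=S/\sqrt n$ and
$$U_i=\lambda z_i+\sqrt{\lambda(1-\lambda)}\,h_i,\qquad V_i=(1-\lambda)z_i-\sqrt{\lambda(1-\lambda)}\,h_i .$$
Then $\hat\beta_i=U_i^2-\lambda$ and $\tilde s_i^{\rm(v)}=V_i/\{(1-\lambda)\sqrt n\}$. The pairs $(U_i,V_i)$ are i.i.d., and each of their moments is bounded uniformly in $n$. Since $\mathbb Ez_i^3=\mu_3/\sqrt n$ and $\mathbb Ez_i^4\to3$,
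$$\mathbb E(V_i\hat\beta_i)=(1-\lambda)\lambda^2\mu_3/\sqrt n,\qquad\mathbb E\hat\beta_i^2\to2\lambda^2 .$$
Chebyshev's inequality gives $\langle\tilde s^{\rm(v)},\hat\beta\rangle=p\lambda^2\mu_3/n+O_p(\sqrt{p/n})$ and $\|\hat\beta\|^2=2\lambda^2p\{1+o_p(1)\}$. Dividing proves the claim. ∎

## S.6 Proof of Theorem 5

Write $\|v\|_*=\|\Sigma^{-1/2}v\|$. Condition 2 gives $\mathbb E\|x\|_*^4\le Kp^2$.

**Part I: Grouping the phenotypes.** Represent each $y_i$ as the quantile function evaluated at a uniform variable, breaking ties at random. Let $g(i)\in[G]$ index the interval that contains this uniform variable. The law $Q_g$ of $x$ given group $g$ satisfies $dQ_g/dP\le G$.

Since $y$ is sub-Gaussian, $A=\max_g|a_g|=O(\sqrt{\log n})$. Also $G^{-1}\sum_ga_g^2\le1$ by Jensen's inequality. The ranges of $y$ in the interior groups sum to at most $2A$. The two extreme groups contribute $O(\log^2n/G)$ to $\mathbb Ey^4$. Therefore
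$$\mathbb E(y_i-a_{g(i)})^4\le n^{o(1)}/G. \tag{S.8}$$

Let $n_1=\lfloor(1-1/G)n/G\rfloor$. By Chernoff's inequality, every group has at least $n_1$ members except with probability $Ge^{-n/(2G^3)}=o(1)$. We work conditionally on this event, which at most doubles expectations of nonnegative variables. Let $\mathcal A_g$ be the first $n_1$ members of group $g$, and call the at most $2n/G$ other individuals surplus. Define
$$\delta=X^{\mathsf T}y-\sum_ga_g\sum_{i\in\mathcal A_g}x_i=\sum_i(y_i-a_{g(i)})x_i+\sum_{i\text{ surplus}}a_{g(i)}x_i .$$

By the Cauchy–Schwarz inequality and (S.8), the first sum on the right has expected squared $*$-norm at most
$$Cnp\{\mathbb E(y_i-a_{g(i)})^4\}^{1/2}+Cn^2\,\mathbb E(y_i-a_{g(i)})^2\le n^{2+o(1)}G^{-1/2}.$$
Given the group labels, the surplus genotypes are independent. Each satisfies $\mathbb E\|x\|_*^2\le p\sqrt{KG}$ and $\|\mathbb Ex\|_*^2\le\sqrt{KG}$. The second sum thus has expected squared $*$-norm at most $A^2\sqrt{KG}\,\{2np/G+(2n/G)^2\}$. Consequently,
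$$\mathbb E\|\delta\|_*^2\le n^{15/8+o(1)}. \tag{S.9}$$

Let $\mathcal B_g$ be the reference individuals assigned to group $g$, and define $\Xi$ as in Lemma 1. Then $k=m$ for large $n$, and
$$s^{\rm(v)}-\Xi=\frac{X^{\mathsf T}y}n-\frac{X^{\mathsf T}y-\delta}{Gn_1}.$$
Here $\|X^{\mathsf T}y/n\|_*=O_p(1)$ and $Gn_1/n\to1$. Also $\|\mathbb E\Xi-b\|_*^2\le\mathbb E(y_i-a_{g(i)})^2\to0$. With (S.9), this gives
$$\|(s^{\rm(v)}-b)-(\Xi-\mathbb E\Xi)\|_*\overset p\to0. \tag{S.10}$$

**Part II: A change of measure.** Let $\omega$ denote all the data other than $h$, including $\mathcal D$ and the pair labels in Lemma 1. Let $\mathbb P_1$ be the law of $(\omega,s^{\rm(tr)})$, and let $\mathbb P_2$ be the law of $(\omega,s^{\rm(tr)}-\delta)$. Given $\omega$, both are Gaussian with covariance $n^{29/30}I$, and their means differ by $\delta$. By (S.9) and $\|\Sigma\|\le K$,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=\frac{\mathbb E\|\delta\|^2}{2n^{29/30}}\le n^{109/120+o(1)}.$$

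Take $t=\lceil n^{19/20}\rceil$ and $L=\log(eG)$. For large $n$ we have $t\le m/A^2$. Let $\mathcal H$ be the set of $(\omega,s)$ such that $\mathcal E$ holds and, for some $j$,
$$|\langle\Xi-\mathbb E\Xi,f_j(s,\mathcal D)\rangle|>C\sqrt{\ell Lt/m}\;\|f_j(s,\mathcal D)\|_\Sigma .$$
The vector $s^{\rm(tr)}-\delta$ is a function of $h$ and the $G$ pooled sums. Lemma 1, applied given the group labels, yields $\mathbb P_2(\mathcal H)\le Me^{-t}$. The data-processing inequality for the event $\mathcal H$ then gives
$$\mathbb P_1(\mathcal H)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_2)+\log2}{t-\log M}\to0,$$
because $109/120<19/20$. Moreover, $\ell Lt/m=n^{-1/60+o(1)}\to0$ and $\mathbb P(\mathcal E)\to1$. Together with (S.10), this proves the first limit.

The second limit follows from
$$\mathbb E\|s^{\rm(tr)}-X^{\mathsf T}y\|^2\le Kmp+n^{29/30}p=o(n^2).$$
Finally, by Lemma S.1, all $M$ estimated denominators have relative error $O(\sqrt{t/m})=o(1)$, except with probability $2Me^{-t}\to0$. Since $|R|\le1$, the first limit is unaffected. ∎
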